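\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\X}{\mathcal X}
\newcommand{\supp}{\mathcal S}
\newcommand{\M}{\mathbf M}
\newcommand{\Hm}{\mathbf H}
\newcommand{\Lm}{\mathbf L}
\newcommand{\av}{\mathbf a}
\newcommand{\e}{\mathbf e}
\newcommand{\f}{\mathbf f}
\newcommand{\m}{\mathbf m}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\Z}{\mathbf Z}
\newcommand{\D}{\mathbf D}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\E}{E}

\title{$D$-Optimal Block Designs with Equal Block Sizes\\ Are Always Generalized Binary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
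\maketitle

\begin{abstract}
Searches for efficient incomplete block designs usually discard every block in which a treatment is repeated. This restriction has long been conjectured to be harmless, although it is known to lose optimality under the $E$-criterion. We prove the conjecture for $D$-optimality in the standard fixed-effects model with $v$ treatments and $b$ blocks of a common size $k$. For all $v$, $b$ and $k$ that admit a connected design, every $D$-optimal design is generalized binary; in particular, it is binary if $k\le v$. Consequently, the candidate blocks that support $D$-optimal exact designs are precisely those in the maximum-variance set of the approximate problem, for every feasible number of blocks. The proof uses only the fact that an optimal design cannot be improved by rearranging two treatments or two blocks. It also bounds the variance of each estimated treatment difference when $k\ge3$ and the smallest replication $r$ is at least two. For treatments that share a block, the bound is $2k/(r(k-1))$ times the error variance.
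\end{abstract}

\section{Introduction}

\subsection{Optimal block designs}

Suppose that $v\ge2$ treatments are to be compared in $b$ blocks, each consisting of $k\ge2$ units. The response of a unit is the sum of a fixed treatment effect, a fixed block effect and an error. The errors are uncorrelated, with mean zero and a common variance, which we set to $1$.

A block is described by the vector that counts its units receiving each treatment. The set of candidate blocks is therefore
\[
 \X=\Big\{\av\in\{0,1,\dots,k\}^v:\ \sum\nolimits_i a_i=k\Big\},
\]
and the information that a block $\av$ provides on the treatment contrasts is $\Hm(\av)=\diag(\av)-\av\av^\top/k$. An exact design is a selection of $b$ candidates, not necessarily distinct. Its information matrix $\M$ is the sum of the corresponding matrices $\Hm(\av)$. We write $n_{i\beta}$ for the number of units of block $\beta$ that receive treatment $i$. The replication of $i$ is $r_i=\sum_\beta n_{i\beta}$, and
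\[
 r:=\min_i r_i .
\]

A design is \emph{connected} if $\M$ has rank $v-1$, that is, if all treatment contrasts are estimable. Connected designs exist if and only if
\begin{equation}\label{eq:feasible}
 b(k-1)\ge v-1,
\end{equation}
which we assume throughout. A design is \emph{$D$-optimal} if it maximizes the product of the $v-1$ largest eigenvalues of $\M$ among all designs with the given $v$, $b$ and $k$. For background, see \citet{ShahSinha} and \citet{BC09,BC13}.

Treatment $i$ is \emph{repeated} in block $\beta$ if $n_{i\beta}\ge2$, and a block with no repeated treatment is \emph{binary}. A block $\av$ is \emph{generalized binary} if $|a_i-a_j|\le1$ for all $i,j$. For $k\le v$ the two notions coincide. A design is (generalized) binary if all its blocks are.

The generalized binary blocks have a simple meaning in the approximate theory, where a design is a probability distribution on $\X$. By symmetry and strict log-concavity of the criterion, the optimal information matrix $\M_*$ is a multiple of the projector onto the contrasts. The variance function $\tr(\M_*^+\Hm(\av))$ is thus proportional to $k-\sum_i a_i^2/k$. Its set of maximizers, the \emph{maximum-variance set}, is
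\[
 \tilde\supp_\infty=\{\av\in\X:\ \av\text{ is generalized binary}\}.
\]
By the equivalence theorem, this set supports every optimal approximate design.

For exact designs the matter is less clear. Let $\supp_b^*$ be the set of candidates that occur in at least one $D$-optimal design with $b$ blocks. The other candidates are redundant. \citet{HR} give conditions that identify redundant candidates in single-response models. They deduce that the maximum-variance set contains the supports of all $D$-optimal exact designs once the sample size is large enough, and they propose multivariate responses as a direction for further work. A block is a classical example of a trial with a multivariate response. However, their asymptotic result rests on a comparison with the approximate optimum, which is informative for $b$ trials only if some exact design has efficiency above $1-1/b$. It therefore does not answer the question that matters in block experiments with a few replicates of each treatment: is $\supp_b^*\subseteq\tilde\supp_\infty$ for \emph{every} $b$?

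This is the $D$-optimality case of an old conjecture, that (generalized) binary designs suffice; see \citet{ShahSinha}. The restriction to binary designs underlies, for example, the search of \citet{JM}. It is justified when a balanced block design exists \citep{Kiefer} and in various other special families, surveyed by \citet{ShahSinha} and \citet{BC13}. On the other hand, \citet{ShahDas} and \citet{MorganUddin} showed that nonbinary designs can be strictly better than all binary ones under the $E$-criterion. For $k=2$, where binarity is immediate, research has concentrated on the replications and concurrences; see \citet{CMW} for large $b$, and the recent preprint \citep{AR} for simple graphs. To our knowledge, the binarity of $D$-optimal designs has not been established for general $v$, $b$ and $k$.

\subsection{Outline of the paper}

Our main result, Theorem~\ref{thm:main}, states that every $D$-optimal design is generalized binary, with no condition on the parameters other than \eqref{eq:feasible}. It follows that $\supp_b^*=\tilde\supp_\infty$ for every feasible $b$.

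The main tool, Theorem~\ref{thm:var}, is of independent statistical interest. For $k\ge3$ and $r\ge2$, it bounds the variance of every estimated treatment difference in a $D$-optimal design in terms of $k$ and the replications only. It also shows that the replications differ by at most one if $r\ge2$ and $k\ge2r+6$.

We build on several known ideas. The relation of $D$-optimality to spanning trees of the incidence graph is due to \citet{Gaffke}. For the relation of variances to electrical resistances, see \citet{Tjur} and \citet{BC13}. Exchanges and interchanges of units are the steps of the algorithms of \citet{Fedorov} and \citet{JE}. Exchange inequalities were averaged by \citet{Madan} to obtain efficiency bounds, and were used by \citet{HR} to remove candidates. Our contribution to this approach is to average over pairs of treatments and over pairs of blocks. Each kind of pair is then controlled by the other, and the two inequalities can be solved without any reference to an approximate design.

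Section~\ref{sec:conditions} contains the results. Subsection~\ref{sec:pair} formulates the local optimality conditions, Subsection~\ref{sec:var} derives the variance bounds, and Subsection~\ref{sec:removal} proves the main theorem. Section~\ref{sec:examples} gives three illustrations, and Section~\ref{sec:conclusions} states what remains open. The lemmas are proved in the appendix, which also lists the notation.

\section{Conditions for optimal support}\label{sec:conditions}

\subsection{Pairwise optimality}\label{sec:pair}

The \emph{Levi graph} $\Gamma$ of a design is the bipartite multigraph on the treatments and blocks in which $n_{i\beta}$ edges join $i$ to $\beta$. Its edges represent the units. It is connected if and only if the design is. Its number $\tau(\Gamma)$ of spanning trees is $k^b/v$ times the product of the $v-1$ largest eigenvalues of $\M$ \citep[Theorems 3 and 5 of the arXiv version]{BC13}. Thus, $D$-optimal designs maximize $\tau(\Gamma)$.

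We call a connected design \emph{pairwise optimal} if $\tau(\Gamma)$ cannot be increased by either of the following operations:
\begin{itemize}
 \item choose two treatments, and reassign their units arbitrarily to these two treatments;
 \item choose two blocks, and divide their $2k$ treatment labels into two new blocks of size $k$.
\end{itemize}
Every $D$-optimal design is pairwise optimal.

\subsubsection{Electrical notation}

Consider a connected loopless multigraph with Laplacian $\Lm$. On real vectors indexed by the vertices and summing to zero, define $\langle\f,\f'\rangle=\f^\top\Lm^+\f'$, and let $\|\cdot\|$ be the associated norm. All norms below are of this type. The effective resistance and conductance between vertices $u$ and $w$ are
\[
 R(u,w)=\|\e_u-\e_w\|^2,\qquad C(u,w)=1/R(u,w),
\]
where $\e_u$ is a standard basis vector. In the Levi graph, $R(i,j)$ is the variance of the best linear unbiased estimator of the difference between treatments $i$ and $j$ \citep[Theorem 7]{BC13}.

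We use the following standard facts \citep[see][]{LP}. Resistance is a metric, and it is additive across a cut vertex. The resistance between the ends of an edge is at most $1$, with equality exactly for a bridge. The sum of these resistances over all edges is the number of vertices minus one (Foster's identity). Identifying two vertices does not increase any norm (Rayleigh's principle).

Let $I$ be a set of pairwise nonadjacent vertices, and let $d_u$ be the degree of $u$. The vector $\tilde\f=\f-\sum_{u\in I}(f_u/d_u)\Lm\e_u$ arises from $\f$ by spreading each entry $f_u$, $u\in I$, equally along the edges at $u$. It vanishes on $I$, so it is orthogonal to each $\Lm\e_u$, $u\in I$. Hence
\begin{equation}\label{eq:spread}
 \|\f\|^2=\sum_{u\in I}\frac{f_u^2}{d_u}+\|\tilde\f\|^2 .
\end{equation}
In particular, put $\z_t=\sum_\beta (n_{t\beta}/r_t)\e_\beta$ for each treatment $t$. Then
\begin{equation}\label{eq:Rz}
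 R(i,j)=\frac1{r_i}+\frac1{r_j}+\|\z_i-\z_j\|^2\qquad(i\ne j).
\end{equation}

\subsubsection{Exchange and splitting conditions}

Delete from $\Gamma$ an edge between $i$ and $\beta$ that is not a bridge. Denote the resulting graph by $\Gamma'$ and its resistances by $R'$. Giving the free unit to treatment $j$ produces $\tau(\Gamma')(1+R'(\beta,j))$ spanning trees. A pairwise optimal design therefore satisfies the \emph{exchange condition}
\begin{equation}\label{eq:exchange}
 R'(\beta,j)\le R'(\beta,i)\quad\text{for every treatment }j .
\end{equation}
For $j\ne i$, the function $h(x)=(R'(x,j)-R'(x,i))/R'(i,j)$ equals $1$ at $i$ and $-1$ at $j$. It is harmonic at all other vertices of $\Gamma'$, and $|h|\le1$. Condition \eqref{eq:exchange} says that
\begin{equation}\label{eq:harm}
 h(\beta)\le0 .
\end{equation}

Next, let $u\ne w$ be vertices on the same side of a connected bipartite multigraph $\Gamma$. Let $\Gamma/uw$ be obtained by identifying them to one vertex $*$. Let $P$ be the set of edges at $u$ or $w$. For $p\in P$, with other end $\bar p$, put $\y_p=\e_{\bar p}-\e_*$ and $g_{pq}=\langle\y_p,\y_q\rangle$, computed in $\Gamma/uw$. Set $\xi_p=1$ for the edges at $u$ and $\xi_p=-1$ for the edges at $w$.

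The numbers $g_{pq}$ are entries of the inverse of the matrix obtained from $\Lm$ by deleting the rows and columns of $u$ and $w$. This inverse is nonnegative, and it maps the vector that counts the edges leading to $\{u,w\}$ to the all-ones vector. The matrix-tree theorem and a Schur complement give $\tau(\Gamma)=\tau(\Gamma/uw)\big(d_u-\sum_{\xi_p=\xi_q=1}g_{pq}\big)$. Since also $R(u,w)=\tau(\Gamma/uw)/\tau(\Gamma)$, we obtain the following.

\begin{proposition}\label{prop:cut}
We have $g_{pq}\ge0$, with strict inequality exactly when $\bar p$ and $\bar q$ lie in the same component of $\Gamma-\{u,w\}$. Moreover, $\sum_{q\in P}g_{pq}=1$ for each $p$, and
\begin{equation}\label{eq:cut}
 \frac{\tau(\Gamma)}{\tau(\Gamma/uw)}=C(u,w)=\sum_{\xi_p=1,\ \xi_q=-1}g_{pq}
 =\frac14\Big(|P|-\Big\|\sum_{p\in P}\xi_p\y_p\Big\|^2\Big).
\end{equation}
\end{proposition}

Redistributing $P$ between $u$ and $w$ changes the signs $\xi_p$ but not the graph $\Gamma/uw$. In a pairwise optimal design, the actual signs therefore minimize $\|\sum_p\xi_p\y_p\|$. The minimum is over all signs if $u,w$ are treatments, and over the signs with sum zero if they are blocks. The nonnegativity of the $g_{pq}$ has a first consequence.

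\begin{lemma}\label{lem:dom}
In a pairwise optimal design, let $i\ne j$ be treatments with $n_{i\beta}\ge n_{j\beta}$ for all $\beta$. Then the sum of $n_{i\beta}-n_{j\beta}$ over the blocks of any one component of $\Gamma-\{i,j\}$ is at most $1$.
\end{lemma}

\subsection{Variance bounds}\label{sec:var}

The next lemma shows that $u$ and $w$ are close if the neighbors of each of them are close to one another.

\begin{lemma}\label{lem:avg}
In the setting of Proposition~\ref{prop:cut}, let $d_u,d_w\ge2$. In parts (a) and (b), let $X$ and $Y$ be the sets of edges at $u$ and at $w$. In part (c), suppose that $u$ and $w$ have a common neighbor and are not both of degree $2$, and omit from each of $X$ and $Y$ one edge to this neighbor. Assume that $\|\y_p-\y_q\|^2\le2\vartheta$ whenever $p,q$ are both in $X$ or both in $Y$.
\begin{enumerate}
 \item[(a)] If no transfer of one edge from $u$ to $w$ increases $C(u,w)$, then
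 \[(1-\vartheta)R(u,w)\le \frac1{d_u}+\frac1{d_u-1}.\]
 \item[(b)] If no interchange of an edge of $X$ with an edge of $Y$ increases $C(u,w)$, then
 \[(1-\vartheta)R(u,w)\le \frac1{d_u}+\frac1{d_w}.\]
 \item[(c)] If no interchange of an edge of $X$ with an edge of $Y$ increases $C(u,w)$, then
 \[2C(u,w)\ge1+(\min\{d_u,d_w\}-1)(1-\vartheta).\]
 If, in addition, $C(u,w)=1/2$, then all edges of $X\cup Y$ are bridges.
\end{enumerate}
\end{lemma}

We apply part (c) on both sides of the Levi graph. Let $2\vartheta_T$ be the largest resistance between two treatments that share a block, and put
\[
 \vartheta_B=\frac1{1+(k-1)(1-\vartheta_T)} .
\]

\begin{lemma}\label{lem:system}
Consider a pairwise optimal design with $k\ge3$ and $r\ge2$. Then $\vartheta_T<1$, any two blocks that share a treatment have resistance at most $2\vartheta_B$, and
\begin{equation}\label{eq:system}
 1/\vartheta_T\ge1+(r-1)(1-\vartheta_B).
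\end{equation}
\end{lemma}

Since $1-\vartheta_B=(k-1)(1-\vartheta_T)\vartheta_B$, we may cancel $1-\vartheta_T$ in \eqref{eq:system}. This gives
\[
 (r-1)(k-1)\vartheta_T\le 1/\vartheta_B=k-(k-1)\vartheta_T .
\]
Hence $\vartheta_T\le k/(r(k-1))$ and $\vartheta_B\le\theta$, where
\[
 \theta:=\frac{r}{k(r-1)}<1 .
\]
By Rayleigh's principle, parts (a) and (b) of Lemma~\ref{lem:avg} now apply to any two treatments with $\vartheta=\theta$. We have proved:

\begin{theorem}\label{thm:var}
Consider a pairwise optimal design, for instance a $D$-optimal design, with $k\ge3$ and smallest replication $r\ge2$. Then
\begin{align}
 R(i,j)&\le\frac{2k}{r(k-1)} &&\text{if treatments $i,j$ share a block},\label{eq:conc}\\
 R(\beta,\gamma)&\le2\theta &&\text{if blocks $\beta,\gamma$ share a treatment},\label{eq:blocks}\\
 R(i,j)&\le\frac1{1-\theta}\Big(\frac1{r_i}+\min\Big\{\frac1{r_j},\frac1{r_i-1}\Big\}\Big) &&\text{for all treatments $i\ne j$}.\label{eq:all}
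\end{align}
\end{theorem}

The assumption $r\ge2$ can often be checked from the parameters alone.

\begin{lemma}\label{lem:r2}
If $b(k-1)>2(v-1)$, then every pairwise optimal design has $r\ge2$.
\end{lemma}

For $d\ge r+1$, define the increasing function
\[
 \psi(d)=\frac{d}{d+r}\Big(1-\frac r{d-1}\Big).
\]
Take $r_j=r<r_i$ in \eqref{eq:all}, and use $R(i,j)\ge1/r_i+1/r$ from \eqref{eq:Rz}. After rearrangement, the result is $\psi(r_i)\le\theta$. Also, $\psi(r+2)>\theta$ is equivalent to $k(r-1)(r+2)>2r(r+1)^2$, which holds for $r\ge2$ and $k\ge2r+6$. Thus:

\begin{corollary}\label{cor:rep}
Under the assumptions of Theorem~\ref{thm:var}, every replication $r_i>r$ satisfies $\psi(r_i)\le\theta$. If $k\ge2r+6$, all replications are $r$ or $r+1$.
\end{corollary}

\subsection{Removal of nonbinary blocks}\label{sec:removal}

Small blocks and designs with an unreplicated treatment can be handled directly.

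\begin{lemma}\label{lem:small}
A pairwise optimal design with $k\le3$ or $r=1$ is generalized binary.
\end{lemma}

\emph{From here up to Theorem~\ref{thm:main}, including Lemmas~\ref{lem:z}--\ref{lem:low}, we consider a pairwise optimal design with $k\ge4$ and $r\ge2$.} Then $\theta\le1/2$, and $\Gamma$ has no bridge. Indeed, if an edge between $i$ and $\beta$ were a bridge, another block $\gamma$ containing $i$ would have $R(\beta,\gamma)>1$, contrary to \eqref{eq:blocks}.

\subsubsection{The gain from rearranging two blocks}

We call a triple $(i,\beta,\gamma)$ a \emph{defect} if $n_{i\beta}\ge n_{i\gamma}+2$. Our aim is to show that there are no defects. To remove one, we divide each treatment as evenly as possible between $\beta$ and $\gamma$, and place the leftover labels at random. The cost of the random placement is governed by the distances between the vectors $\z_t$. Put
\[
 \kappa=\frac\theta{1-\theta}=\frac r{rk-r-k},\qquad \eps=\frac\kappa{r+1}.
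\]

\begin{lemma}\label{lem:z}
All treatments $i,j$ satisfy $\|\z_i-\z_j\|^2\le3\eps$. If they share a block, then $\|\z_i-\z_j\|^2\le2\eps$.
\end{lemma}

A defect $(i,\beta,\gamma)$ is \emph{exceptional} if $\beta$ and $\gamma$ share no treatment, $\gamma$ is binary, and $\beta$ consists of two units of $i$ and one unit of each of $k-2$ other treatments. Any other defect is \emph{ordinary}. If defects exist, let $\rho$ be the largest replication of a treatment that is the first entry of a defect.

\begin{lemma}\label{lem:split}
If there is an ordinary defect, then
\begin{equation}\label{eq:B}
 \rho\ge B:=\frac4{(2k-13/3)\,\eps}=\frac{12(r+1)(rk-r-k)}{r(6k-13)} .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:ordinary}
If there is a defect, then there is an ordinary defect.
\end{lemma}

\subsubsection{Exclusion of large replications}

By Lemmas~\ref{lem:split} and~\ref{lem:ordinary}, defects can exist only if some repeated treatment has a replication of about $2r$ or more. For $r\ge3$, Corollary~\ref{cor:rep} will exclude this. For $r=2$ we need one more consequence of the exchange condition.

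\begin{lemma}\label{lem:low}
If $r=2$, every treatment that is repeated in some block has replication at most $3$.
\end{lemma}

Suppose now that a defect exists, so that \eqref{eq:B} holds. We have $rk-r-k\ge(r-1)(k-2)$ and $6k-13<6(k-2)$. Therefore $B>2(r^2-1)/r\ge2r-1$, and $\rho\ge2r$. A direct calculation also shows that $B>2r$ if and only if $7r^2-6r>6k$. We distinguish four cases.
\begin{itemize}
 \item If $r=2$, then $\rho\ge4$, contrary to Lemma~\ref{lem:low}.
 \item If $r\ge3$ and $k\ge8$, then $\psi(\rho)\ge\psi(2r)=\frac{2(r-1)}{3(2r-1)}\ge\frac4{15}>\frac3{16}\ge\theta$.
 \item If $r\ge3$, $k\le7$ and $(r,k)\ne(3,4)$, then $7r^2-6r\ge45>6k$. Hence $\rho\ge2r+1$, and $\psi(\rho)\ge\frac{2r+1}{6r+2}>\frac13\ge\theta$.
 \item If $(r,k)=(3,4)$, then $B=80/11>7$, and $\psi(\rho)\ge\psi(8)=\frac{32}{77}>\frac38=\theta$.
\end{itemize}
The last three cases contradict Corollary~\ref{cor:rep}. Hence there is no defect.

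Finally, suppose that $n_{i\beta}\ge n_{j\beta}+2$ for some $i$, $j$ and $\beta$. As there is no defect, every block $\gamma$ satisfies
\[
 n_{i\gamma}\ge n_{i\beta}-1\ge n_{j\beta}+1\ge n_{j\gamma}.
\]
The component of $\Gamma-\{i,j\}$ that contains $\beta$ then violates Lemma~\ref{lem:dom}. Together with Lemma~\ref{lem:small}, this proves our main result.

\begin{theorem}\label{thm:main}
Let $v\ge2$, $k\ge2$ and $b(k-1)\ge v-1$. Every pairwise optimal design, and hence every $D$-optimal design, for $v$ treatments in $b$ blocks of size $k$ satisfies
\[
 \lfloor k/v\rfloor\le n_{i\beta}\le\lceil k/v\rceil\quad\text{for all $i$ and $\beta$}.
\]
In particular, it is binary if $k\le v$.
\end{theorem}

Permutations of the treatments preserve $D$-optimality and act transitively on the generalized binary blocks. The theorem therefore identifies the redundant candidates completely.

\begin{corollary}\label{cor:support}
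For all $v,k\ge2$ and all $b$ satisfying \eqref{eq:feasible}, we have $\supp_b^*=\tilde\supp_\infty$.
\end{corollary}

\section{Examples}\label{sec:examples}

\subsection{Example 1: Size of the reduction}

There are $\binom{v+k-1}{k}$ candidate blocks, of which $\binom vq$ are generalized binary, where $q$ is the remainder of $k$ modulo $v$. For $v=12$ and $k=10$, Corollary~\ref{cor:support} reduces $352\,716$ candidates to $66$. This holds for every $b\ge2$ and requires no computation. Each remaining candidate occurs in some $D$-optimal design.

\subsection{Example 2: A single block cannot be considered in isolation}

Let $k\ge4$ and $v>k$. Take $n$ copies of a connected design for treatments $1,\dots,v-1$, and add one block in which treatment $v$ occurs $a$ times. As $n\to\infty$, the differences among the first $v-1$ treatments become known. The number of spanning trees is then asymptotically proportional to $a(k-a)$, so the best last block is nonbinary for large $n$. Thus a nonbinary block need not be inferior to any binary block when the rest of the design is fixed. This is why the proof needs information on the whole design, which Theorem~\ref{thm:var} supplies.

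\subsection{Example 3: Accuracy of the variance bounds}

In a connected binary design, the identity $\tr(\M^+\M)=v-1$ determines the average of $R(i,j)$ over all pairs of distinct units in a common block. This average is
\[
 \Big(1-\frac1v\Big)\frac{2k}{\bar r(k-1)},\qquad \bar r=\frac{bk}v .
\]
For an equireplicate binary design covered by Theorem~\ref{thm:var}, inequality \eqref{eq:conc} thus says that none of these variances exceeds their average by more than the factor $v/(v-1)$.

Inequality \eqref{eq:all} also covers treatments that never meet. For $k=10$ and $r=3$, it bounds every variance by $20/17$ times the value $1/r_i+1/r_j$ attainable without block effects, however large $v$ is.

\section{Conclusions}\label{sec:conclusions}

For blocks of equal size, the usual restriction to (generalized) binary designs never excludes a $D$-optimal design. The inclusion of exact optimal supports in the maximum-variance set, which \citet{HR} established for large samples in single-response models, holds here from the smallest feasible sample size. Moreover, every connected design that is not generalized binary can be strictly improved by rearranging just two treatments or two blocks.

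Several neighboring questions are not settled by this paper. We have proved that the replications differ by at most one only for $r\ge2$ and $k\ge2r+6$. We have not treated unequal block sizes or random block effects. Most importantly, the proof does not cover $A$-optimality. It relies on formula \eqref{eq:cut}, in which rearranging two vertices affects the criterion through a single conductance, and this feature is specific to the determinant.

\appendix
\section{Proofs}

We repeatedly use two elementary facts about points in a Euclidean space. First, call the sum of squared distances of $n$ points from their mean their \emph{scatter}. It equals $1/n$ times the sum of the squared distances over all unordered pairs. If these are at most $2\vartheta$, the scatter is at most $(n-1)\vartheta$. Second, suppose that points are grouped in pairs, and that the members of each pair receive opposite signs, uniformly and independently. Then the signed sum has mean zero, and its expected squared norm is the sum of the squared distances within the pairs.

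\begin{proof}[\textbf{Proof of Lemma~\ref{lem:dom}}]
Apply Proposition~\ref{prop:cut} to $i$ and $j$. Cancel each edge at $j$ against an edge from $i$ to the same block. Then $\sum_p\xi_p\y_p=\sum_{p\in Q}\y_p$, where $Q$ contains $n_{i\beta}-n_{j\beta}$ edges from $i$ to each $\beta$. Transferring an edge $p\in Q$ to $j$ decreases the squared norm by $4\sum_{q\in Q\setminus\{p\}}g_{pq}$. Hence $g_{pq}=0$ for all distinct $p,q\in Q$, so these edges end in distinct components.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:avg}}]
Put $x=1/|X|$, $y=1/|Y|$ and $c=\sum_{p\in X,q\in Y}g_{pq}$. Let $A_X$ be the sum of $g_{pp'}$ over the ordered pairs of distinct edges of $X$, and let $T_X=\sum_{p\in X}g_{pp}$. In part (c), the two omitted edges have the same vector $\y_0$, and we put $\alpha_X=\sum_{p\in X}g_{0p}$. In parts (a) and (b), put $\alpha_X=0$. Define $A_Y$ and $\alpha_Y$ in the same way.

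The row sums of $(g_{pq})$ and the assumption on distances give
\[
 T_X+A_X+c+2\alpha_X=|X|,\qquad (|X|-1)T_X-A_X\le\vartheta|X|(|X|-1).
\]
Eliminating $T_X$, and arguing likewise for $Y$, we obtain
\begin{equation}\label{eq:AX}
 xA_X\ge(1-x)(1-\vartheta-xc-2x\alpha_X),\qquad
 yA_Y\ge(1-y)(1-\vartheta-yc-2y\alpha_Y).
\end{equation}

(a) Here $c=C(u,w)$. By \eqref{eq:cut}, transferring $p\in X$ changes $C(u,w)$ by $\sum_{p'\in X\setminus\{p\}}g_{pp'}-\sum_{q\in Y}g_{pq}$. Summing over $p$ gives $A_X\le c$. Then \eqref{eq:AX} yields $1-\vartheta\le c\,(x+x/(1-x))$, which is the claim.

(b), (c) Interchanging $p\in X$ and $q\in Y$ changes $C(u,w)$ by
\[
 \sum_{p'\in X\setminus\{p\}}(g_{pp'}-g_{qp'})+\sum_{q'\in Y\setminus\{q\}}(g_{qq'}-g_{pq'});
\]
in part (c), the contributions of the two omitted edges cancel. Averaging over $p$ and $q$ gives
\begin{equation}\label{eq:swap}
 xA_X+yA_Y\le(x+y-2xy)c .
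\end{equation}
Combining this with \eqref{eq:AX}, we get
\begin{equation}\label{eq:master}
 (2-x-y)(1-\vartheta)\le(2-x-y)(x+y)c+2x(1-x)\alpha_X+2y(1-y)\alpha_Y .
\end{equation}
Since $2-x-y>0$, part (b) follows.

In part (c), we have $C(u,w)=g_{00}+\alpha_X+\alpha_Y+c$ and $2g_{00}+\alpha_X+\alpha_Y=1$. Thus
\[
 2C(u,w)=1+2c+\alpha_X+\alpha_Y .
\]
By symmetry, assume $x\le y$; then $x\le1/2$ and $y\le1$. We have $x+y\le2y$ and $2y(1-y)\le y(2-x-y)$. Also,
\[
 y(2-x-y)-2x(1-x)=(y-x)(2-y-2x)\ge0 .
\]
Hence \eqref{eq:master} implies $1-\vartheta\le y(2c+\alpha_X+\alpha_Y)$, which is the stated inequality.

If $C(u,w)=1/2$, then $c=\alpha_X=\alpha_Y=0$, and \eqref{eq:swap} gives $A_X=A_Y=0$. The row sums now show that $g_{pp}=1$ for $p\in X\cup Y$. By Rayleigh's principle, the resistance between the ends of $p$ in $\Gamma$ is at least $g_{pp}$, so $p$ is a bridge.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:system}}]
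The triangle inequality gives $\vartheta_T\le1$, and equality requires a path formed by two bridges. Suppose that such a path joins $u$ to $w$. Then all edges at $w$ are bridges. This is clear if $d_w=2$. Otherwise it follows from Lemma~\ref{lem:avg}(c) with $\vartheta=1$, since $R(u,w)=2$. All degrees are at least $2$, so the path can be extended by further bridges indefinitely. This is impossible in a finite graph, and therefore $\vartheta_T<1$.

For two blocks that share a treatment, Lemma~\ref{lem:avg}(c) applies with $\vartheta=\vartheta_T$. It shows that their resistance is at most $2\vartheta_B$. Applying the lemma again, with $\vartheta=\vartheta_B$, we obtain
\begin{equation}\label{eq:Cij}
 2C(i,j)\ge1+(r-1)(1-\vartheta_B)
\end{equation}
for all treatments $i\ne j$ that share a block, except possibly when $r_i=r_j=2$.

In that case $r=2$. Let the edges at $i$ lead to $\beta,\gamma$, and those at $j$ to $\beta,\delta$. By \eqref{eq:cut}, $4C(i,j)=4-R_0$, where $R_0$ is the resistance between $\gamma$ and $\delta$ in $\Gamma/ij$. Thus \eqref{eq:Cij} is equivalent to $R_0\le2\vartheta_B$. If $\beta,\gamma,\delta$ are not distinct, then $\gamma$ and $\delta$ coincide or share a treatment, and the bound is already known.

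Otherwise, eliminating $i$ and $j$ from $\Gamma$ leaves conductances $1/2$ on $\beta\gamma$ and $\beta\delta$. Eliminating the identified vertex from $\Gamma/ij$, by the star-mesh transformation, leaves the same two conductances and an additional conductance $1/4$ on $\gamma\delta$. So $C(\gamma,\delta)$ is larger by exactly $1/4$ in $\Gamma/ij$ than in $\Gamma$. This remains true after any interchange of the other edges at $\gamma$ and $\delta$. Consequently, Lemma~\ref{lem:avg}(c) applies to $\gamma$ and $\delta$ in $\Gamma/ij$, with the identified vertex as the common neighbor and $\vartheta=\vartheta_T$. It gives $R_0\le2\vartheta_B$. Hence \eqref{eq:Cij} holds in all cases, which proves \eqref{eq:system}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:r2}}]
Suppose that $r_j=1$ and that $j$ lies in block $\beta$. Delete an edge between $t$ and $\gamma$ that is not a bridge. By \eqref{eq:exchange}, $R'(\gamma,t)\ge R'(\gamma,j)=1+R'(\gamma,\beta)$. If $\gamma\ne\beta$, then \eqref{eq:spread}, applied after removing the leaf $j$, gives $R'(\gamma,\beta)\ge2/(k-1)$. Since $R(\gamma,t)=R'(\gamma,t)/(1+R'(\gamma,t))$, the resistance of the edge is at least $(k+1)/(2k)$ if $\gamma\ne\beta$, and at least $1/2$ if $\gamma=\beta$. Bridges, including the edge at $j$, have resistance $1$. The edge resistances at each block therefore sum to at least $(k+1)/2$. Foster's identity gives $v+b-1\ge b(k+1)/2$, that is, $b(k-1)\le2(v-1)$.
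\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:small}}]
First let $k\le3$, and suppose that $n_{i\beta}\ge n_{j\beta}+2$. Then $n_{j\beta}=0$. Delete one edge between $i$ and $\beta$, and consider the function $h$ in \eqref{eq:harm}. If all remaining edges at $\beta$ lead to $i$, then $h(\beta)=1$, a contradiction. Otherwise $h(\beta)=(1+h(t))/2$ for a treatment $t\ne i,j$. Then \eqref{eq:harm} forces $h(t)=-1$ and $h(\beta)=0$, which contradicts harmonicity at $t$.

Now let $r_j=1$ for some $j$, and suppose that $i$ is repeated in $\beta$. Delete one edge between $i$ and $\beta$. By \eqref{eq:exchange},
\[
 1\le R'(\beta,j)\le R'(\beta,i)\le1 .
\]
Hence $j$ lies in $\beta$, and the remaining edge between $i$ and $\beta$ is a bridge of $\Gamma'$; in particular, $n_{i\beta}=2$. This applies to every repetition and every unreplicated treatment. Therefore all other blocks are binary, and all unreplicated treatments lie in $\beta$. Moreover, $i$ lies in no other block. Indeed, another treatment $t$ of such a block would have $R'(\beta,t)>1$, contrary to \eqref{eq:exchange}.

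If $b=1$, all entries of the block are $1$ or $2$, and we are done. Let $b\ge2$. We claim that $\Gamma-\beta$ contains a cycle. Otherwise, a component containing a block would be a tree with at least $k$ leaves. These leaves are treatments other than $i$ with replication at least $2$, so they all occur in $\beta$. Then $\beta$ would have more than $k$ units.

Delete from $\Gamma'$ an edge of such a cycle, say between $t$ and $\gamma$, to obtain a connected graph $\Gamma''$. In $\Gamma''$, put
\[
 a=\|\e_\gamma-\e_\beta\|^2,\qquad a'=\|\e_t-\e_\beta\|^2,\qquad g=\langle\e_\gamma-\e_\beta,\e_t-\e_\beta\rangle .
\]
We have $g>0$ because $\gamma$ and $t$ are connected in $\Gamma''-\beta$, and $g\le a$ by the maximum principle. Both $i$ and $j$ are leaves of $\Gamma''$ attached to $\beta$. By the matrix determinant lemma, adding two edges to $\Gamma''$ multiplies the number of spanning trees by
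\[
\begin{array}{ll}
 2(1+a+a'-2g) & \text{for the original edges $i\beta$ and $t\gamma$},\\
 2(2+a) & \text{for the edges $i\beta$ and $j\gamma$},\\
 (2+a)(1+a')-g^2 & \text{for the edges $t\beta$ and $i\gamma$}.
\end{array}
\]
By pairwise optimality, the first number is the largest. Comparison with the second gives $a'\ge1+2g$. But then the third exceeds the first by $a(a'-1)-g^2+4g\ge2ag-g^2+4g>0$, a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:z}}]
Let $i\ne j$, $r_i\ge r_j$ and $\zeta=\|\z_i-\z_j\|^2$. By \eqref{eq:Rz} and \eqref{eq:all},
\[
 \zeta\le\kappa(1/r_i+1/r_j)\le2\kappa/r\le3\eps .
\]
The first inequality also gives $\zeta\le2\eps$ if $r_j\ge r+1$. So assume that $r_j=r$ and that $i,j$ share a block.

If $r_i\ge r+2$, the other bound in \eqref{eq:all} gives $\zeta\le\kappa(1/r_i+1/(r_i-1))\le2\eps$. If $r_i=r$, then \eqref{eq:conc} gives $\zeta\le2/(r(k-1))$. This is at most $2\eps$, because $(r+1)(rk-r-k)\le r^2(k-1)$.

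It remains to treat $r_i=r+1$. Apply Proposition~\ref{prop:cut} to $i$ and $j$, and put $s=|P|=2r+1$. Let $\m_i$, $\m_j$ and $\m$ be the means of the vectors $\y_p$ over the edges at $i$, the edges at $j$, and all of $P$. The row sums give $\langle\y_p,\m\rangle=\|\m\|^2=1/s$, so $\m$ is orthogonal to every $\y_p-\m$. Furthermore,
\[
 \sum_p\xi_p\y_p=\m+\D,\qquad\text{where}\quad \D=2r_i(\m_i-\m)=-2r_j(\m_j-\m).
\]

We construct competing signs. Give opposite signs to one edge from $i$ and one edge from $j$ to a common block, so that their vectors cancel. Let $t\in\{i,j\}$ be the treatment of even replication $d$. By \eqref{eq:blocks}, the vectors of its $d$ edges have scatter at most $(d-1)\theta$. Hence one of its $d-1$ remaining edges, say $p$, satisfies $\|\y_p-\m_t\|\le\alpha\sqrt\theta$. Here we take $\alpha=1$ for $d\ge4$, and we may take $\alpha=1/\sqrt2$ for $d=2$. Give $p$ the sign $+1$. The other $2r-2$ edges can be grouped into $r-1$ pairs, each at a single treatment. Give the members of each pair opposite random signs. Optimality of the actual signs yields
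\[
 \frac1s+\|\D\|^2\le\|\y_p\|^2+2(r-1)\theta=\frac1s+\|\y_p-\m\|^2+2(r-1)\theta .
\]
Since $\|\m_t-\m\|=\|\D\|/(2d)$, the number $\eta=\|\D\|/\sqrt\theta$ satisfies
\begin{equation}\label{eq:eta}
 \eta^2\le2(r-1)+\Big(\alpha+\frac\eta{2d}\Big)^2 .
\end{equation}
Let $\eta_0=\sqrt{2r(1-1/s^2)}$. As $d\ge r$, we have $\alpha+\eta_0/(2d)\le\alpha+1/\sqrt{2d}\le1+1/\sqrt8$. Also,
\[
 (1+1/\sqrt8)^2<46/25\le2-2r/s^2 .
\]
Thus \eqref{eq:eta} fails at $\eta_0$. The ratio of its right side to its left side decreases in $\eta$, so $\eta<\eta_0$. By \eqref{eq:cut},
\[
 4C(i,j)=s-\frac1s-\theta\eta^2\ge\Big(s-\frac1s\Big)\Big(1-\frac{2r\theta}s\Big).
\]
Finally, $4/(s-1/s)=1/r_i+1/r_j=s/(r(r+1))$. Therefore
\[
 \zeta\le\frac s{r(r+1)}\cdot\frac{2r\theta/s}{1-2r\theta/s}\le\frac{2\kappa}{r+1}=2\eps . \qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:split}}]
Let $(i,\beta,\gamma)$ be an ordinary defect, and put $x_t=n_{t\beta}-n_{t\gamma}$. Then $\sum_tx_t=0$. In this proof, norms are taken in $\Gamma/\beta\gamma$, where the bounds of Lemma~\ref{lem:z} remain valid by Rayleigh's principle. By \eqref{eq:spread}, the squared norm in \eqref{eq:cut} is
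\[
 \Big\|\sum_tx_t\e_t\Big\|^2=\sum_t\frac{x_t^2}{r_t}+\|\Z\|^2,\qquad \Z=\sum_tx_t\z_t .
\]
Let $O$ be the set of treatments with odd $x_t$. Its size is even and at most $2k-2$. Choose $x'_t=\pm1$ on $O$, with sum zero, and put $x'_t=0$ elsewhere. Every such vector can be attained by rearranging $\beta$ and $\gamma$. Hence, for any random choice of this kind and $\Z'=\sum_tx'_t\z_t$,
\begin{equation}\label{eq:gain}
 G:=\sum_t\frac{x_t^2-(x'_t)^2}{r_t}\le\E\|\Z'\|^2-\|\Z\|^2 .
\end{equation}
An entry with $|x_t|\le1$ contributes $0$ to $G$. An entry with $|x_t|=2$ contributes at least $4/\rho$, and one with $|x_t|\ge3$ at least $8/\rho$.

Suppose first that $G\ge8/\rho$. Treatments whose entries $x_t$ have the same nonzero sign share a block. We can therefore group $O$ into pairs so that, with at most one exception, each pair shares a block. Opposite random signs within the pairs give
\[
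 8/\rho\le\E\|\Z'\|^2\le(|O|+1)\eps\le(2k-1)\eps\le2(2k-13/3)\eps,
\]
because $k\ge4$. This proves \eqref{eq:B} in this case.

Otherwise $x_i=2$, and all other entries lie in $\{0,\pm1\}$. Let $X$ and $Y$ be the sets of treatments with entries $1$ and $-1$. Put $\ell=|Y|$, so that $|X|=\ell-2$. The value $\ell=k$ would make the defect exceptional, so $2\le\ell\le k-1$. If $\ell=2$, then \eqref{eq:gain} gives $4/\rho\le2\eps$, which suffices.

Let $\ell\ge3$. Denote by $\m_X,\m_Y$ the means, and by $S_X,S_Y$ the scatters, of the vectors $\z_t$ over $X$ and $Y$. Put $\D=\z_i-\m_X$. All of $X\cup\{i\}$ lies in $\beta$, and all of $Y$ lies in $\gamma$. Thus Lemma~\ref{lem:z} gives
\begin{equation}\label{eq:scat}
 S_X\le(\ell-3)\eps,\qquad S_Y\le(\ell-1)\eps,\qquad(\ell-2)\|\D\|^2\le2(\ell-2)\eps-S_X .
\end{equation}
Choose the signs on $O=X\cup Y$ uniformly among those with sum zero. Distinct signs have covariance $-1/(2\ell-3)$, so $\E\|\Z'\|^2$ is $(2\ell-2)/(2\ell-3)$ times the scatter over $O$. Since $\ell(\m_X-\m_Y)=\Z-2\D$, this means that
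\[
 \E\|\Z'\|^2=\frac{2\ell-2}{2\ell-3}(S_X+S_Y)+c\,\|\Z-2\D\|^2,\qquad c=\frac{\ell-2}{\ell(2\ell-3)}<1 .
\]
Completing the square in $\Z$ gives
\[
 c\,\|\Z-2\D\|^2-\|\Z\|^2\le\frac{4c}{1-c}\|\D\|^2=\frac{2(\ell-2)}{(\ell-1)^2}\|\D\|^2 .
\]
Insert the last bound of \eqref{eq:scat}. The coefficient of $S_X$ remains positive, so we may then insert the first two. We obtain
\[
 \frac4\rho\le\Big(2\ell-3-\frac1{2\ell-3}+\frac2{\ell-1}\Big)\eps\le\Big(2\ell-\frac73\Big)\eps\le\Big(2k-\frac{13}3\Big)\eps .
\]
The middle step is an equality for $\ell=3$, and follows from $2/(\ell-1)\le2/3$ for $\ell\ge4$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:ordinary}}]
Suppose that defects exist and that all are exceptional. Let $N(t)$ be the set of blocks containing $t$. Choose a defect $(i,\beta,\gamma)$ with $|N(i)|$ as small as possible. Let $U$ be the set of the $k-2\ge2$ treatments of $\beta$ other than $i$. None of them occurs in $\gamma$.

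For $t\in U$ we have $N(t)\subseteq N(i)$, since a block $\delta$ containing $t$ but not $i$ would give an ordinary defect $(i,\beta,\delta)$. Suppose that the inclusion is strict. By minimality, $t$ is then not the first entry of any defect. As $t$ is absent from $\gamma$, it is nowhere repeated. So Lemma~\ref{lem:dom} applies to $i$ and $t$, and $n_{i\beta}-n_{t\beta}=1$.

We claim that the inclusion is never strict. Suppose that $\delta\in N(i)$ omits some $t\in U$. By Lemma~\ref{lem:dom}, $n_{i\delta}=1$, and $\beta,\delta$ lie in different components of $\Gamma-\{i,t\}$. Hence $\delta$ omits all of $U$, and Lemma~\ref{lem:dom} applies to $i$ and every member of $U$. The edge between $i$ and $\delta$ is not a bridge, so $\Gamma-i$ contains a path from $\delta$ to another block of $N(i)$. Take a shortest such path, ending at $\delta'$. It avoids $U$, because a member of $U$ on it would be adjacent to both of its ends. If $\delta'$ omits some $t'\in U$, then $\delta$ and $\delta'$ violate Lemma~\ref{lem:dom} for $i$ and $t'$. Otherwise $\delta'$ contains a member of $U\setminus\{t\}$, which connects $\delta$ to $\beta$ in $\Gamma-\{i,t\}$. Both alternatives are impossible, and the claim follows.

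Every block of $N(i)$ thus consists of one unit of $i$, one unit of each member of $U$, and one further unit. Let $j$ be a treatment of $\gamma$. Delete one edge between $i$ and $\beta$, and consider the function $h$ in \eqref{eq:harm}. Let $\mu$ be its minimum over $N(i)$. By harmonicity, $h\ge\mu$ on $U$. If the minimum is attained at a block other than $\beta$, then $k\mu\ge1+(k-2)\mu-1$. If it is attained at $\beta$, then $(k-1)\mu\ge1+(k-2)\mu$. In either case $\mu\ge0$. Hence $h(\beta)\ge1/(k-1)>0$, contrary to \eqref{eq:harm}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:low}}]
Since $\psi(7)=14/27>\theta$, Corollary~\ref{cor:rep} shows that all replications are at most $6$. Let $r_j=2$, and suppose that a treatment $i$ with $r_i\ge4$ is repeated in some block.

We first show that the two units of $j$ cannot both lie in blocks in which $i$ is repeated. If they did, Lemma~\ref{lem:dom} would apply to $i$ and $j$. A component of $\Gamma-\{i,j\}$ with no block containing $j$ would then be attached by a bridge, so there is no such component. On the other hand, there are at least $r_i-r_j\ge2$ components. Hence $r_i=4$, and $j$ lies in two blocks $\beta,\gamma$ that belong to different components and contain $i$ twice each. Delete one edge between $i$ and $\beta$. The series and parallel rules give $R'(\beta,i)=5/7$ and $R'(\beta,\gamma)=6/7$. As $k\ge4$, the block $\gamma$ contains a treatment $t\ne i,j$, and $\gamma$ separates $t$ from $\beta$. So $R'(\beta,t)>6/7$, contrary to \eqref{eq:exchange}.

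Now let $\beta$ be any block in which $i$ is repeated; we have just seen that $n_{j\beta}\le1$. Delete one edge between $i$ and $\beta$, and put $F=R'(\beta,i)$. Use \eqref{eq:exchange}, and apply \eqref{eq:spread} first at $j$ and then at the blocks. This gives
\[
 F\ge R'(\beta,j)\ge\frac12+\frac{(1-n_{j\beta}/2)^2}{k-1}+\sum_{\gamma\ne\beta}\frac{n_{j\gamma}^2}{4k}.
\]
Consequently,
\begin{equation}\label{eq:Flow}
 F>\frac12+\frac1{2k}\quad\text{if }n_{j\beta}=1,\qquad F>\frac12+\frac1k\quad\text{if }n_{j\beta}=0 .
\end{equation}
Since $F\le1/(n_{i\beta}-1)$, it follows that $n_{i\beta}=2$ in every block in which $i$ is repeated.

If $i$ is repeated in only one block, let $\beta$ be that block and put $\nu=1$. Otherwise, by the first step, we can choose such a block $\beta$ with $n_{j\beta}=0$, and we put $\nu=2$. In both cases $n_{i\gamma}\le\nu$ for all $\gamma\ne\beta$, and \eqref{eq:Flow} gives $F>1/2+\nu/(2k)$.

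Let $\varphi(x)=\langle\e_\beta-\e_i,\e_x-\e_i\rangle$, computed in $\Gamma'$. This is the potential of a unit current from $\beta$ to $i$, with $\varphi(i)=0$ and $\varphi(\beta)=F$. For every treatment $t\ne i$, we have $R'(\beta,t)=F+R'(i,t)-2\varphi(t)$. Thus \eqref{eq:exchange} and \eqref{eq:spread} imply
\[
 \varphi(t)\ge\frac12R'(i,t)\ge\frac12\Big(\frac1{r_i-1}+\frac16\Big).
\]
The potential is harmonic at the blocks $\gamma\ne\beta$, and the total current into $i$ is $1$. Hence
\[
 1=F+\sum_{\gamma\ne\beta}n_{i\gamma}\varphi(\gamma)
 \ge F+(r_i-2)\,\frac{k-\nu}{2k}\Big(\frac1{r_i-1}+\frac16\Big)
 \ge F+\frac{k-\nu}{2k},
\]
where the last step uses $r_i\ge4$. So $F\le1/2+\nu/(2k)$, a contradiction.
\end{proof}

\section{Notation}

\begin{tabular}{ll}
$v,\ b,\ k$ & Number of treatments, number of blocks, block size\\
$n_{i\beta}$ & Number of units of block $\beta$ receiving treatment $i$\\
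$r_i,\ r$ & Replication of treatment $i$; smallest replication\\
$\X$ & Set of candidate blocks\\
$\supp_b^*$ & Candidates occurring in some $D$-optimal design with $b$ blocks\\
$\tilde\supp_\infty$ & Maximum-variance set, that is, the generalized binary blocks\\
$\Gamma,\ \tau(\Gamma)$ & Levi graph and its number of spanning trees\\
$\Gamma/uw$ & Graph with $u$ and $w$ identified\\
$R,\ C$ & Effective resistance and conductance\\
$\Gamma',\ R'$ & Graph and resistance after deletion of one edge\\
$\y_p,\ g_{pq},\ \xi_p$ & Vectors, inner products and signs in Proposition~\ref{prop:cut}\\
$\z_t$ & Distribution of the units of treatment $t$ over the blocks\\
$\theta,\ \kappa,\ \eps$ & $r/(k(r-1))$, $\ \theta/(1-\theta)$, $\ \kappa/(r+1)$\\
$\psi$ & Function bounding the replications in Corollary~\ref{cor:rep}\\
$\rho$ & Largest replication of the first entry of a defect
\end{tabular}

\begin{thebibliography}{99}

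\bibitem[arXiv:2612.25831(2026)]{AR}
arXiv:2612.25831 (2026). Graphs with the maximum number of spanning trees are almost regular. Preprint.

\bibitem[Bailey and Cameron(2009)]{BC09}
Bailey, R.A., Cameron, P.J. (2009). Combinatorics of optimal designs. In: \emph{Surveys in Combinatorics 2009}, 19--73. Cambridge University Press.

\bibitem[Bailey and Cameron(2013)]{BC13}
Bailey, R.A., Cameron, P.J. (2013). Using graphs to find the best block designs. In: \emph{Topics in Structural Graph Theory}. Cambridge University Press. arXiv:1111.3768.

\bibitem[Cheng et~al.(1985)]{CMW}
Cheng, C.-S., Masaro, J.C., Wong, C.S. (1985). Do nearly balanced multigraphs have more spanning trees? \emph{Journal of Graph Theory} 9, 335--341.

\bibitem[Fedorov(1972)]{Fedorov}
Fedorov, V.V. (1972). \emph{Theory of Optimal Experiments}. Academic Press.

\bibitem[Gaffke(1982)]{Gaffke}
Gaffke, N. (1982). $D$-optimal block designs with at most six varieties. \emph{Journal of Statistical Planning and Inference} 6, 183--200.

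\bibitem[Harman and Rosa(2025)]{HR}
Harman, R., Rosa, S. (2025). Removal of redundant candidate points for the exact $D$-optimal design problem. arXiv:2509.00719.

\bibitem[John and Mitchell(1977)]{JM}
John, J.A., Mitchell, T.J. (1977). Optimal incomplete block designs. \emph{Journal of the Royal Statistical Society B} 39, 39--43.

\bibitem[Jones and Eccleston(1980)]{JE}
Jones, B., Eccleston, J.A. (1980). Exchange and interchange procedures to search for optimal designs. \emph{Journal of the Royal Statistical Society B} 42, 238--243.

\bibitem[Kiefer(1975)]{Kiefer}
Kiefer, J. (1975). Construction and optimality of generalized Youden designs. In: \emph{A Survey of Statistical Design and Linear Models}, 333--353. North-Holland.

\bibitem[Lyons and Peres(2016)]{LP}
Lyons, R., Peres, Y. (2016). \emph{Probability on Trees and Networks}. Cambridge University Press.

\bibitem[Madan et~al.(2019)]{Madan}
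Madan, V., Singh, M., Tantipongpipat, U., Xie, W. (2019). Combinatorial algorithms for optimal design. In: \emph{Proceedings of the 32nd Conference on Learning Theory}, 2210--2258.

\bibitem[Morgan and Uddin(1995)]{MorganUddin}
Morgan, J.P., Uddin, N. (1995). Optimal, non-binary, variance balanced designs. \emph{Statistica Sinica} 5, 535--546.

\bibitem[Shah and Das(1992)]{ShahDas}
Shah, K.R., Das, A. (1992). Binary designs are not always the best. \emph{Canadian Journal of Statistics} 20, 347--351.

\bibitem[Shah and Sinha(1989)]{ShahSinha}
Shah, K.R., Sinha, B.K. (1989). \emph{Theory of Optimal Designs}. Lecture Notes in Statistics 54. Springer.

\bibitem[Tjur(1991)]{Tjur}
Tjur, T. (1991). Block designs and electrical networks. \emph{Annals of Statistics} 19, 1010--1027.

\end{thebibliography}

\end{document}
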